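# The Exact Welfare Cost of Preventing Long-Run Base Fee Manipulation under Stationary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azouvi, Goren, Heimbach and Hicks showed that a minority miner can gain by depressing the base fee of EIP-1559, and proposed a new update rule to weaken the attack. We determine what it costs to remove the incentive altogether. In our model, demand is i.i.d. with unknown distribution and scale, users live for one block, miners are anonymous, and the average block size is constrained. A fee mechanism is *$p$-robust* if it has the usual one-block incentive guarantees and no miner with at most a $p$ share of the power gains in the long-run average, either alone or jointly with the users of her blocks. We prove that the largest fraction of the optimal welfare that such a mechanism can guarantee is exactly
$$\alpha(p)=1-p(1-p)^{(1-p)/p}.$$
The optimum is attained by a variant of EIP-1559 that pays fees forward through a pool and multiplies the price by a public random surcharge. In contrast, a $p$-robust mechanism that burns a fixed fraction of its fees guarantees no positive fraction of the optimum, however small $p>0$ is.

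## 1 Introduction

EIP-1559 sells block space at a posted price, the *base fee*, which is burned and which follows demand from block to block. As long as blocks do not overflow, it has three incentive guarantees [18, 19]. Users bid their values, a miner gains nothing from censoring or from fake transactions, and a miner and her users gain nothing from colluding. All three concern a single block.

Large miners propose many blocks. Azouvi et al. [2] showed that a miner far below half of the power can profit from publishing an empty block and then sharing the reduced base fee with the users of her next blocks. They suggested feeding a geometrically weighted average of block sizes into the update rule, and their simulations show that this shrinks the range of profitable attacks. The underlying design question remained open. Can any mechanism follow an unknown demand and keep the three guarantees when miners look ahead?

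We answer this question for i.i.d. demand, short-lived users, anonymous miners who maximize their long-run average payoff, and a constraint on the average block size. First, changing the update rule cannot suffice. If a mechanism keeps the one-block guarantees and resists collusion by a miner of any positive size, then burning a fixed fraction of the fees leaves it with no welfare guarantee. Second, returning the fees to miners invites the opposite attack, in which fake transactions push the price up. Resisting both attacks by miners of share up to $p$ limits every mechanism to an $\alpha(p)$ fraction of the optimal welfare. Third, a posted-price mechanism with a public coin attains this fraction, even if the proposer schedule is known arbitrarily far in advance.

Protection against a 20% miner therefore costs about 8% of the welfare in the worst case, and protection against every minority miner costs exactly 25%. We also show that our notion of collusion cannot be extended to cover miners who subsidize their users in order to move the price: with that additional requirement, no positive welfare guarantee is possible.

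## 2 Transaction fees in Ethereum

**Block proposals.** Each slot has one proposer, drawn with probability proportional to her power. We call proposers miners under both proof-of-work and proof-of-stake. We ignore the fixed block reward and normalize the cost of processing a transaction, and hence the honest tip, to zero.

**Transaction fees under EIP-1559.** We take all transactions to have unit size. Each of the $s_t$ transactions in block $t$ pays the base fee $b_t$, which is burned. Given a target size $s^*>0$ and an adjustment parameter $\phi$, the next base fee is
$$b_{t+1}=b_t\Big(1+\phi\,\frac{s_t-s^*}{s^*}\Big).\tag{2.1}$$
Ethereum uses $\phi=1/8$ and a maximum block size of $2s^*$.

## 3 Model and Assumptions

**Users.** The *mempool* of slot $t$ is a finite vector $\theta_t$ of nonnegative values, one per user. A user receives her value if she is confirmed in that slot, and then leaves whether or not she was confirmed. Her utility is the value received minus her payment.

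**Steady state.** Mempools are i.i.d. from a distribution called the *demand*. Every demand has some bound $M$ on the number of users and some bound $H$ on their values, and it is not almost surely zero. The mechanism knows neither the demand nor these bounds. A fixed demand curve, as in [2], corresponds to a deterministic mempool.

**Mechanisms.** The *history* $h$ consists of the past blocks and the public coins revealed so far, including those of the current slot. The proposer hands the mechanism a vector $\theta$ of bids; under honest play this is the mempool. From $h$ and $\theta$ alone, and possibly at random, the mechanism determines the next block, the confirmed bids, their payments, and a nonnegative reward for the proposer. In particular, it does not see who the proposer is.

A confirmed bid pays between zero and its amount, and other bids pay nothing. We write $x_{h,i}(\theta)$, $\pi_{h,i}(\theta)$ and $m_h(\theta)$ for the confirmation probability of bid $i$, its expected payment, and the expected reward. Total rewards may never exceed total payments by more than a constant. The rules may otherwise depend on the history in any way.

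**Miners.** We consider a miner $X$ of share $p_x$ while all other miners are honest. The indicators $I_t$ that $X$ proposes are i.i.d. with mean $p_x$, independently of mempools and coins. Miner $X$ knows the demand, the past, the current mempool and coins, and the entire schedule $(I_t)$. Acting alone, she may omit real bids and add fake ones. Her *revenue* in a slot is her reward minus the payments of her fake bids.

**Collaboration.** Miner $X$ may also collude with the users of her slots, who then bid as she directs. Their *joint utility* in a slot is her reward, plus the true values of the confirmed real users, minus all payments. Side payments can divide this amount arbitrarily.

**Robustness.** The one-block conditions are required at every history and for every mempool.

- **UIC:** if the proposer is honest, bidding her value is dominant for each user.
- **MIC:** honest play maximizes the proposer's expected revenue in the slot.
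- **CP:** honest play maximizes the expected joint utility in the slot.

CP is OCA-proofness [19] with truthful bidding, called global side-contract-proofness in [7].

A strategy *gains in the long run* if its expected payoff over $X$'s slots among the first $T$, minus the same quantity under honest play, divided by $T$, has positive limit superior. For $p\in(0,1)$, the long-run conditions are required for every demand and every $p_x\le p$.

- **MIC$_p$:** no strategy of $X$ alone gains revenue in the long run.
- **CP$_p$:** no collusive strategy gains joint utility in the long run.

A mechanism is *$p$-robust* if it satisfies all five conditions.

**Welfare.** Let $s_t$ be the number of confirmed bids. A mechanism *meets the target* if $\limsup_T \frac1T\mathbb E\sum_{t\le T}s_t\le s^*$ under honest play for every demand. Its *welfare* on a demand is the limit inferior of the expected confirmed value per slot under honest play. The benchmark is
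$$\mathrm{OPT}=\sup\Big\{\mathbb E\sum_i\theta_i\xi_i(\theta)\ :\ 0\le\xi_i\le1,\ \ \mathbb E\sum_i\xi_i(\theta)\le s^*\Big\}.$$
The *welfare ratio* is the infimum, over all demands, of welfare divided by $\mathrm{OPT}$.

## 4 A Miner's Deviation Against Any Mechanism

**Honest strategy.** An honest miner hands in the mempool unchanged. The mechanism sees independent samples of the demand and may use them however it likes.

**Deviation from honest strategy.** Miner $X$ alters her own blocks so that the chain as a whole has exactly the distribution that honest play would produce under a slightly different demand. No mechanism can detect this. A small miner can imitate only nearby demands, but the resulting incentive constraints can be chained to connect demands that are far apart.

### 4.1 Lowering the Price

Suppose that $X$ and her users understate values by a tiny amount. Their loss within the block is of second order. The response of future prices is of first order, and a $p_x$ share of it accrues to them. To deter this, the mechanism must leave each increase in values to the miners and users. Averaged over scales of demand, almost nothing remains to be burned.

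We say that a mechanism *burns a fixed fraction* if there is a $c>0$ such that, under honest play on every demand, expected rewards over $T$ slots are at most $1-c$ times expected payments, plus $o(T)$.

**Theorem 1.** *Let $p\in(0,1)$. Suppose that a mechanism satisfies UIC, CP and CP$_p$, meets the target, and burns a fixed fraction. For every integer $M>s^*$, its welfare ratio on demands with $M$ i.i.d. users per slot is at most $s^*/M$. In particular, its welfare ratio is zero.*

*Proof.* See Appendix A. ∎

The ratio $s^*/M$ is already achieved by ignoring the bids and confirming each with probability $s^*/M$. The proof uses only bid vectors of length $M$. With $M=2s^*$, it gives a bound of $1/2$ on demands that never overflow an Ethereum block. The theorem places no restriction on the update rule, so it covers geometric averaging [2, 13], medians and adaptive step sizes. It also covers Buterin's suggestion to pay half of the base fees into a pool [6].

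### 4.2 Raising the Price

Once fees return to miners, $X$ benefits from high prices. She can imitate a larger demand with fake bids, paying for all of them and collecting a $p_x$ share of the added revenue. To deter this, prices must rise slowly with the number of users. They must therefore start rising before the target is reached, and this excludes users for whom there is room.

**Theorem 2.** *Let $p\in(0,1)$. Every $p$-robust mechanism that meets the target has welfare ratio at most $\alpha(p)$. This holds already on demands with $M$ i.i.d. users per slot, for any integer $M>s^*/(1-p)$.*

*Proof.* See Appendix A. ∎

| $p$ | 0.05 | 0.1 | 0.2 | 1/3 | 1/2 | 0.9 |
|---|---|---|---|---|---|---|
| $\alpha(p)$ | 0.981 | 0.961 | 0.918 | 23/27 | 3/4 | 0.303 |

The loss $1-\alpha(p)$ is asymptotic to $p/e$ as $p\to0$, and it tends to $1$ as $p\to1$.

## 5 An Optimal Mitigation

The *pool mechanism* has parameters $p\in(0,1)$, $\phi=1/N$ with $N\ge2$, and $b_1>0$. Slot $t$ proceeds as follows.

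1. A public coin reveals a fresh surcharge $Y_t\ge1$ with $\Pr[Y_t>y]=p\,y^{p-1}$ for $y\ge1$. Thus $Y_t=1$ with probability $1-p$.
2. Every bid of at least $b_tY_t$ that the proposer hands in is confirmed and pays $b_tY_t$.
3. The proposer receives $r_t=s^*b_t$, whatever her block contains.
4. The base fee follows (2.1), with each transaction counted $Y_t$ times:
$$b_{t+1}=b_t\Big(1+\phi\,\frac{Y_ts_t-s^*}{s^*}\Big).\tag{5.1}$$

Let $F_t=b_tY_ts_t$ be the fees collected and put $P_t=Nr_t>0$. Then (5.1) reads
$$P_{t+1}=P_t+F_t-r_t.\tag{5.2}$$
Thus $P_t$ is the balance of a pool that receives all fees and pays a $\phi$ fraction to each proposer.

The pool counters the downward attack, because lowering the base fee lowers the reward by as much as it makes a target-sized block cheaper. The surcharge counters the upward attack. Informally, if demand has elasticity $\epsilon$, holding the price 1% higher requires fake transactions worth $\epsilon$% of the fees and returns $p_x$% of the fees. We therefore need $\epsilon\ge p$. The distribution of $Y$ satisfies
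$$\mathbb E[Y\mathbf 1\{Y\le y\}]=(1-p)y^p\quad(y\ge1),\qquad \mathbb E(v-bY)_+=(v-v^pb^{1-p})_+.\tag{5.3}$$
Hence, in an honest block at base fee $b$, the expectation of $Y_ts_t/s^*$ is
$$Z(b)=\frac{1-p}{s^*}\,\mathbb E\sum_i(\theta_i/b)^p\,\mathbf 1\{\theta_i\ge b\}.\tag{5.4}$$
This has elasticity at least $p$ for every demand. The drift of the base fee changes sign at the *target base fee* $b^*=\sup\{b:Z(b)\ge1\}$.

**Theorem 3.** *The pool mechanism satisfies UIC, MIC and CP. Fix a demand, run the mechanism for $T$ slots, and let*
$$\mathcal E=N^{4/3}(1+b_1+|\ln b_1|)+TN^{-1/3}.$$
*The following hold in expectation up to an additive $O(\mathcal E)$, with a constant depending only on $p$, $s^*$ and the demand.*

1. *Honest play confirms at most $s^*T$ bids, of total value at least $\alpha(p)\,T\cdot\mathrm{OPT}$.*
2. *No miner with $p_x\le p$ can increase her revenue by acting alone.*
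3. *No miner, of any share, can increase the joint utility of her slots.*
4. *No miner, of any share, can increase her revenue plus side payments, as long as each user she confirms pays in total at most the smaller of that user's value and $b^*Y_t$, and other users pay nothing.*

*Proof.* See Appendix B. ∎

For fixed $\phi$, the long-run gain per slot is thus $O(\phi^{1/3})$. To make it vanish, we run the mechanism in epochs $k=1,2,\dots$. Epoch $k$ has $4^k$ slots and starts afresh with $N=2^k$ and $b_1=4^{-k}$. The balance left at its end is burned.

**Theorem 4.** *For every $p\in(0,1)$, the pool mechanism run in epochs is $p$-robust, meets the target, and has welfare ratio $\alpha(p)$. Hence $\alpha(p)$ is the largest welfare ratio of any $p$-robust mechanism that meets the target.*

*Proof.* See Appendix B. ∎

## 6 User perspective

In the attack of [2], users pay slightly less than the undisturbed price, and the miner keeps the rest of the base fee reduction. She owes nothing to the users she leaves out of her empty block. Part 4 of Theorem 3 uses this accounting. It shows that, up to the error term, such an attack on the pool mechanism does not pay at any share of the power.

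A miner could instead pay her users to misreport, compensating them for exactly what they lose. Her payoff in a slot is then the joint utility minus the utility that the users would have obtained from an honest block at the same history. Let **SUB$_p$** be the condition that no miner of share at most $p$ gains this payoff in the long run, for any demand. By MIC, a fake bid costs the miner its full price, whereas a user whose value is just below the price needs only a small subsidy. This makes SUB$_p$ too strong to combine with CP$_p$.

**Theorem 5.** *Let $p\in(0,1)$. Every mechanism that satisfies UIC, MIC, CP, CP$_p$ and SUB$_p$ and meets the target has welfare ratio zero.*

*Proof.* See Appendix A. ∎

In particular, the pool mechanism does not satisfy SUB$_p$. By CP$_p$, whatever a subsidizing miner gains in the long run comes at the expense of the users of her own blocks.

## 7 Discussion

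**Average vs. maximum block size.** The pool mechanism has no hard block limit. Some relaxation is needed, since with a hard limit only trivial one-block mechanisms satisfy UIC, MIC and CP [7]. By (5.4), the expected number of users with value above $b^*$ is at most $s^*/(1-p)$. For $p\le1/2$ this is within Ethereum's limit of $2s^*$.

**Scope of the negative results.** Theorems 1, 2 and 5 concern exact robustness and use demands spanning many orders of magnitude. They give no lower bound on the size of the gain from deviating. They are therefore consistent with the finding of [2] that averaging weakens a particular attack for particular parameters.

**Scope of the positive results.** The mechanism needs an upper bound $p$ on mining shares and a coin that miners can neither predict nor bias. We also use that users do not wait, since a patient user could sit out a surcharge.

## 8 Related work

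**Blockchain transaction fee mechanisms.** The one-block conditions are due to Roughgarden [18, 19]. Chung and Shi [8], Chung, Roughgarden and Shi [7], and Gafni and Yaish [11] prove impossibility results for a single block of bounded size. Ganesh, Thomas and Weinberg [12] study a further form of off-chain influence, which we do not address. The three conditions we use are all met by a burned posted price when blocks do not overflow, and our negative results apply in that regime. Theorem 5 is a long-run analogue of the zero-revenue phenomenon of [8].

**Dynamics of the base fee.** Leonardos et al. [16] study stability, and Ferreira et al. [9] design dynamic posted prices for myopic miners. Babaioff and Nisan [3] bound welfare with patient users. Berger, Felten and Fritsch [5] bound the fees needed to sustain high usage. Angeris, Diamandis and Moallemi [1] analyze fee updates as online gradient methods, and the potential in our Lemma 10 is of the kind used in such analyses.

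**Manipulability of the base fee.** The closest works are those of Azouvi et al. [2] and Hougaard and Pourpouneh [15], who exhibit profitable minority deviations from EIP-1559. Roughgarden [18] discusses long-term cartels. These works analyze particular mechanisms, whereas we optimize over all mechanisms in our model.

**Pools and random prices.** Paying fees forward was proposed by Basu et al. [4], Roughgarden [18] and Buterin [6]. Azouvi et al. [2] argue that Buterin's half pool does not stop their attack. Random markups and scale invariance appear in prior-independent auction design [10, 14], and Lemma 7 adapts Myerson's envelope argument [17]. To our knowledge, the use of a surcharge to enforce elasticity and the bound $\alpha(p)$ are new.

## 9 Conclusion and Future Work

In our model, the one-block guarantees of EIP-1559 can be extended to far-sighted miners of share up to $p$. Doing so with a positive welfare guarantee requires giving up a proportional burn, and the best possible guarantee is $\alpha(p)$. It remains open to find the optimal ratio when values lie in a known range, when users are patient, or when a prescribed small gain from manipulation is tolerated.

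## A Omitted Proofs

Throughout this appendix, the mechanism satisfies UIC, CP and CP$_p$ and meets the target. We fix an integer $M>s^*$ and give $X$ the share $p_x=p$.

### A.1 Long-run averages

Fix a grid $0=w_0<w_1<\dots<w_K$ with gaps $d_j=w_{j+1}-w_j$. Let $\Delta$ be the set of distributions with full support on the grid, and let $e_j$ be the point mass at $w_j$. Each $\nu\in\Delta$ defines a demand $\nu^M$.

Take limits in $T$ along a fixed free ultrafilter. For a vector $\theta$ of $M$ grid values, define
$$x_i^\nu(\theta)=\lim_T\frac1T\sum_{t\le T}\mathbb E\,x_{h_t,i}(\theta),$$
where $h_t$ is the history under honest play with demand $\nu^M$. Define $\pi_i^\nu$ and $m^\nu$ in the same way. These averages are bounded. For rewards, this follows from the budget constraint, because $\theta_t$ is independent of $h_t$ and equals $\theta$ with positive probability. Set
$$u_i^\nu(\theta)=\theta_ix_i^\nu(\theta)-\pi_i^\nu(\theta),\qquad J^\nu=m^\nu+\sum_iu_i^\nu,$$
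$$D^\nu(\theta,\tilde\theta)=J^\nu(\theta)-J^\nu(\tilde\theta)-(\theta-\tilde\theta)\cdot x^\nu(\tilde\theta),\qquad f^\nu(\theta,\tilde\theta)=\sum_{i:\tilde\theta_i\ne\theta_i}\pi_i^\nu(\tilde\theta).$$
Here $D^\nu$ is the joint utility lost by bidding $\tilde\theta$ when the values are $\theta$, and $f^\nu$ is the cost of the changed bids if they are fake. The one-block conditions are linear, so they pass to the limit. CP gives $D^\nu\ge0$. MIC, when assumed, gives
$$m^\nu(\theta)\ge m^\nu(\tilde\theta)-f^\nu(\theta,\tilde\theta).\tag{A.1}$$

With $\theta\sim\nu^M$, define the welfare, payments, revenue, burn and joint utility
$$W=\mathbb E\sum_i\theta_ix_i^\nu,\quad \Pi=\mathbb E\sum_i\pi_i^\nu,\quad R=\mathbb E\,m^\nu,\quad B=\Pi-R,\quad U=\mathbb E J^\nu=W-B.$$
These are functions of $\nu$ with $0\le R\le\Pi\le W\le Mw_K$, and the mechanism's welfare on $\nu^M$ is at most $W(\nu)$. Since $D^\nu\ge0$, any two values of $J^\nu$ differ by at most $Mw_K$. Hence $J^\nu$ and $m^\nu$ are bounded uniformly in $\nu$.

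### A.2 Imitating a nearby demand

**Lemma 6.** *Let $\nu,\nu'\in\Delta$. Let $Q$ be a Markov kernel on the grid that maps $\nu'$ to $\nu$ and changes each value with probability at most $p/M$. Draw $\theta\sim\nu'^M$ and obtain $\tilde\theta$ by applying $Q$ independently to each entry. Then*
$$U(\nu')\ge\mathbb EJ^\nu(\theta)-\tfrac1p\,\mathbb ED^\nu(\theta,\tilde\theta).\tag{A.2}$$
*Under MIC$_p$ and SUB$_p$, respectively, we also have*
$$pR(\nu')\ge R(\nu)-(1-p)\,\mathbb Em^\nu(\theta)-\mathbb Ef^\nu(\theta,\tilde\theta),\tag{A.3}$$
$$R(\nu')\ge\mathbb Em^\nu(\theta)-\tfrac1p\,\mathbb ED^\nu(\theta,\tilde\theta).\tag{A.4}$$

*Proof.* The product kernel leaves each vector unchanged with probability at least $1-p$. Hence $Q^{\otimes M}=(1-p)\mathrm{Id}+p\hat Q$ for a Markov kernel $\hat Q$. Let the true demand be $\nu'^M$, and let $X$ apply $\hat Q$ to the mempool in each of her slots.

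The triples $(I_t,\theta_t,\tilde\theta_t)$, where $\tilde\theta_t$ is the vector handed in, are i.i.d., and each is independent of $h_t$. The pair $(\theta_t,\tilde\theta_t)$ has the law in the statement. In particular $\tilde\theta_t\sim\nu^M$, so $h_t$ has the law of the honest history under $\nu^M$. Moreover, $I_t$ is independent of $\theta_t$, and $\tilde\theta_t=\theta_t$ when $I_t=0$.

Define $J_h,D_h,f_h$ from the rules at history $h$ by the formulas above. The joint utility collected in a slot is $I_t\big(J_{h_t}(\theta_t)-D_{h_t}(\theta_t,\tilde\theta_t)\big)$. Its long-run average is $p\,\mathbb EJ^\nu(\theta)-\mathbb ED^\nu$, while honest play yields $pU(\nu')$. This proves (A.2).

If $X$ acts alone and uses fake bids for the changed entries, her revenue is
$$m_{h_t}(\tilde\theta_t)-(1-I_t)m_{h_t}(\theta_t)-f_{h_t}(\theta_t,\tilde\theta_t).$$
If she subsidizes her users, her payoff is $I_t\big(m_{h_t}(\theta_t)-D_{h_t}(\theta_t,\tilde\theta_t)\big)$. In both cases honest play yields $pR(\nu')$, which proves (A.3) and (A.4). ∎

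With $\theta_{-i}\sim\nu^{M-1}$, let
$$\bar x_j=\sum_i\mathbb E\,x_i^\nu(w_j,\theta_{-i}),\quad \bar u_j=\sum_i\mathbb E\,u_i^\nu(w_j,\theta_{-i}),\quad \bar J_j=\sum_i\mathbb E\,J^\nu(w_j,\theta_{-i}).$$
Then $\bar u_0=0$, $W=\sum_j\nu_jw_j\bar x_j$ and $U-R=\sum_j\nu_j\bar u_j$. By UIC and CP, both $\bar u_{j+1}-\bar u_j$ and $\bar J_{j+1}-\bar J_j$ lie in $[d_j\bar x_j,\,d_j\bar x_{j+1}]$. In particular $0\le\bar x_0\le\dots\le\bar x_K\le M$.

For a direction $\sigma$ with $\sum_j\sigma_j=0$, put
$$\tau_j=\sum_{l>j}\sigma_l,\qquad \ell_\nu(\sigma)=\sum_{j<K}\tau_jd_j\bar x_j,\qquad \eta(\sigma)=M\max_{j<K}|\tau_j|d_j.$$
Summation by parts gives
$$\Big|\sum_j\sigma_j\bar u_j-\ell_\nu(\sigma)\Big|\le\eta(\sigma),\qquad \Big|\sum_j\sigma_j\bar J_j-\ell_\nu(\sigma)\Big|\le\eta(\sigma).\tag{A.5}$$

**Lemma 7.** *The function $U$ is locally Lipschitz on $\Delta$. Wherever its two-sided derivative in direction $\sigma$ exists,*
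$$|\partial_\sigma U(\nu)-\ell_\nu(\sigma)|\le2\eta(\sigma)/p.$$

*Proof.* Let $\nu'=\nu+\varepsilon\sigma$ with $|\varepsilon|$ small. For each $j$, let $Q$ move mass $|\varepsilon\tau_j|$ of $\nu'$ between $w_j$ and $w_{j+1}$, downward if $\varepsilon\tau_j>0$ and upward otherwise. This kernel maps $\nu'$ to $\nu$ and changes each value with probability $O(|\varepsilon|)$, so Lemma 6 applies. For the fixed grid, all remainders in this proof are uniform over bounded $\sigma$ and over $\nu$ in a compact subset of $\Delta$.

Since $D^\nu\ge0$,
$$D^\nu(\theta,\tilde\theta)\le D^\nu(\theta,\tilde\theta)+D^\nu(\tilde\theta,\theta)=(\theta-\tilde\theta)\cdot\big(x^\nu(\theta)-x^\nu(\tilde\theta)\big).$$
Two or more entries change with probability $O(\varepsilon^2)$. When exactly one changes, the law of the others is within $O(|\varepsilon|)$ of $\nu^{M-1}$. Therefore
$$\mathbb ED^\nu\le|\varepsilon|\sum_j|\tau_j|d_j(\bar x_{j+1}-\bar x_j)+O(\varepsilon^2)\le|\varepsilon|\eta(\sigma)+O(\varepsilon^2).\tag{A.6}$$
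Expanding the product measure gives $\mathbb EJ^\nu(\theta)=U(\nu)+\varepsilon\sum_j\sigma_j\bar J_j+O(\varepsilon^2)$. By (A.2) and (A.5),
$$U(\nu+\varepsilon\sigma)-U(\nu)\ge\varepsilon\,\ell_\nu(\sigma)-2|\varepsilon|\eta(\sigma)/p-O(\varepsilon^2).$$
Exchanging the two distributions proves the Lipschitz property. Letting $\varepsilon\to0$ from each side proves the bound. ∎

### A.3 A scale at which almost nothing is burned

Let $n$ be large. From now on, constants in $O(\cdot)$ do not depend on $n$. Choose
$$\delta=n^{-2},\qquad K=2n^3+n,\qquad w_j=(1+\delta)^j\ \ (j\ge1),\qquad \gamma=1/(nw_K).$$
For an integer $k\in[n^3,2n^3]$, let $\rho_k$ spread mass $1-\gamma$ uniformly over the window $w_{k+1},\dots,w_{k+n}$ and mass $\gamma$ uniformly over $w_1,\dots,w_K$. Define $\rho_a$ for real $a\in[n^3,2n^3]$ by linear interpolation, and let
$$\nu_{q,a}=(1-q)e_0+q\rho_a\quad(0<q<1),\qquad v=v(a)=(1+\delta)^a\ge n.$$
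Apart from mass $\gamma$, the distribution $\rho_a$ lies in $[v,(1+O(1/n))v]$. The mass $\gamma$ contributes $O(1/n)$ to $W$. Put $q_1=s^*/M$, so that at $q=q_1$ the expected number of positive values equals the target.

**Lemma 8.** *There are $a\in[n^3,2n^3]$ and a measurable $\beta\ge0$ with $\int_0^1\beta=O(1/n)$ such that the following hold for the demands $\nu_{q,a}^M$, with money measured in units of $v(a)$.*

1. *$W(q)\le\min\{Mq,s^*\}+O(1/n)$ for all $q$, and $\mathrm{OPT}(q_1)\ge s^*-O(1/n)$.*
2. *$U'(q)=(U(q)-R(q))/q+O(1/n)$ for almost every $q$.*
3. *$B(q)\le\beta(q)$ for almost every $q$, and $B(q_1)=O(1/n)$.*

*Proof.* We work in the original units. Part 1 holds for every $a$: the mechanism meets the target, there are $Mq$ positive values on average, and at $q_1$ it is feasible to confirm them all.

Part 2 also holds for every $a$. The direction of $q$ is $\sigma=\rho_a-e_0$. For $j\le a+n+1$ we have $\tau_j\le1$ and $d_j=O(v/n)$, including $d_0\le2$. For larger $j$ we have $\tau_jd_j\le\gamma w_K=1/n$. Thus
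$$\eta(\rho_a-e_0)=O(v/n).\tag{A.7}$$
Since $\sum_j\sigma_j\bar u_j=(U-R)/q$, the claim follows from Lemma 7 and (A.5).

For part 3, let $k<a<k+1$. The direction of $a$ is $\sigma=q(1-\gamma)(e_{k+n+1}-e_{k+1})/n$. So $\tau_j=q(1-\gamma)/n$ for $k+1\le j\le k+n$, and $\tau_j=0$ otherwise. As $d_j=\delta w_j$ in this range, we obtain $\eta(\sigma)=O(\delta v/n)$ and
$$\ell_\nu(\sigma)=\delta\,\frac{q(1-\gamma)}n\sum_{j=k+1}^{k+n}w_j\bar x_j=\delta\big(W+O(v/n)\big).$$
Also $\partial_av=v\ln(1+\delta)=\delta v(1+O(\delta))$. Lemma 7 and $B=W-U$ now give
$$\delta^{-1}\partial_a(U/v)=B/v+O(1/n)$$
wherever the derivative exists. For each $q$, it exists for almost every $a$.

Define $\beta(q,a)=\delta^{-1}\partial_a(U/v)+C/n$, with the constant $C$ large enough that $\beta\ge B/v\ge0$. This function is jointly measurable because $U$ is continuous. We have $0\le U/v=O(1)$, and $U/v$ is Lipschitz in $a$. Hence, for every $q$, the average of $\beta(q,a)$ over $a$ is
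$$O\big(1/(\delta n^3)\big)+C/n=O(1/n).$$
By Tonelli's theorem, there is an $a$ for which $\beta(\cdot,a)$ is defined at $q_1$ and almost everywhere, and $\beta(q_1,a)+\int_0^1\beta(q,a)\,dq=O(1/n)$. ∎

Fix this $a$, write $\nu_q=\nu_{q,a}$, and measure money in units of $v$. Let $\psi(q)=U(q)/(Mq)$, and let $\alpha_M$ be the mechanism's welfare ratio on demands with $M$ i.i.d. users. On any fixed compact subinterval of $(0,1)$, the function $\psi$ is Lipschitz, and Lemma 8 gives
$$\alpha_M\le\psi(q_1)+O(1/n),\qquad \psi(q)\le\min\{1,q_1/q\}+O(1/n),\tag{A.8}$$
$$\psi'(q)=-\frac{R(q)}{Mq^2}+O(1/n)\quad\text{almost everywhere.}\tag{A.9}$$

**Proof of Theorem 1.** Burning a fixed fraction means that $B\ge c\Pi\ge cR$. Thus $R\le\beta/c$ almost everywhere. For fixed $q\in(q_1,1)$, integrating (A.9) gives $\psi(q_1)\le\psi(q)+O(1/n)$. By (A.8), $\alpha_M\le q_1/q+O(1/n)$. Let $n\to\infty$ and then $q\to1$. ∎

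### A.4 The welfare bound

**Lemma 9.** *Let $\kappa\in(0,1)$ and $M>s^*/(1-\kappa)$. Suppose that, for every large $n$ and for $q<q'$,*
$$R(q')-R(q)\le(q'-q)\Big(\frac{\Pi(q')}{\kappa q'}+O(1/n)\Big)+o(q'-q)\tag{A.10}$$
*as $q'-q\to0$, uniformly on compact subintervals of $(0,1)$ for that $n$. Then $\alpha_M\le\alpha(\kappa)$.*

*Proof.* Fix $q_0\in(0,q_1)$, let $q_2=q_1/(1-\kappa)<1$, and work on $[q_0,q_2]$. Put $\chi(q)=R(q)q^{-1/\kappa}$. By (A.10) and $R\ge0$, the function $\chi(q)-Cq$ is nonincreasing for some $C$. Hence $\chi$ is differentiable almost everywhere, and its increments are at most the integrals of its derivative. Taking left derivatives in (A.10) and using $\Pi=R+B$ gives
$$\chi'(q)\le q^{-1/\kappa}\Big(\frac{\beta(q)}{\kappa q}+O(1/n)\Big)\quad\text{almost everywhere.}$$
Consequently $\chi(q')\le\chi(q)+O(1/n)$ whenever $q<q'$.

Let $\zeta(q)=q^{1/\kappa-1}$ and $\zeta_i=\zeta(q_i)$. Equation (A.9) says that $\psi'=-c_\kappa\chi\zeta'+O(1/n)$, where $c_\kappa=\kappa/((1-\kappa)M)$. Comparing $\chi$ with $\chi(q_1)$ on either side of $q_1$, we get
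$$\psi(q_0)-\psi(q_1)\ge c_\kappa\chi(q_1)(\zeta_1-\zeta_0)-O(1/n),$$
$$\psi(q_1)-\psi(q_2)\le c_\kappa\chi(q_1)(\zeta_2-\zeta_1)+O(1/n).$$
Let $\mu=(\zeta_1-\zeta_0)/(\zeta_2-\zeta_0)$. Eliminating $\chi(q_1)$ and using (A.8),
$$\alpha_M\le(1-\mu)\psi(q_0)+\mu\,\psi(q_2)+O(1/n)\le1-\kappa\mu+O(1/n).$$
Let $n\to\infty$ and then $q_0\to0$. Then $\mu\to\zeta_1/\zeta_2=(1-\kappa)^{(1-\kappa)/\kappa}$. ∎

**Proof of Theorem 2.** Let $q<q'$ be close. Let $Q$ leave positive values unchanged and, with probability $(q'-q)/(1-q)$, replace a zero by a sample from $\rho_a$. It maps $\nu_q$ to $\nu=\nu_{q'}$, and Lemma 6 applies. Given $\tilde\theta$, each positive entry is a changed entry with probability $1-q/q'$. Thus
$$\mathbb Ef^\nu(\theta,\tilde\theta)=(1-q/q')\,\Pi(q').\tag{A.11}$$
Zero bids pay nothing, so (A.1) with the two vectors exchanged gives $m^\nu(\theta)\le m^\nu(\tilde\theta)$. Hence $\mathbb Em^\nu(\theta)\le R(q')$, and (A.3) yields
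$$pR(q)\ge pR(q')-(1-q/q')\,\Pi(q').$$
This is (A.10) with $\kappa=p$, and Lemma 9 completes the proof. ∎

**Proof of Theorem 5.** Let $q<q'$ be close and $\nu=\nu_{q'}$. For the coupling in the preceding proof, (A.1) and (A.11) give
$$\mathbb E_{\theta\sim\nu_q^M}\,m^\nu(\theta)\ge R(q')-(1-q/q')\,\Pi(q').$$
The left side does not depend on the coupling. Now apply (A.4) with the kernel from the proof of Lemma 7, for $\sigma=\rho_a-e_0$ and $\varepsilon=q-q'$. By (A.6) and (A.7),
$$R(q)\ge R(q')-(q'-q)\big(\Pi(q')/q'+O(1/n)\big)-o(q'-q).$$
Since $\Pi\ge0$, condition (A.10) holds for every $\kappa<1$. Choosing $M>s^*/(1-\kappa)$, we find that the welfare ratio is at most $\alpha(\kappa)$. This tends to zero as $\kappa\to1$. ∎

## B Analysis of the Mitigation of Section 5

Constants in this appendix depend only on $p$, $s^*$ and the demand. Let $L=MH$ and
$$r^*=s^*b^*,\qquad \lambda_t=b_t/b^*,\qquad z_t=F_t/r_t=Y_ts_t/s^*.$$
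Let $F_t^\circ\le L$ be the fees that an honest block would collect at the current price. Write $\mathbb E_t$ for expectation given the entire schedule and everything before slot $t$. Under any strategy, $\mathbb E_tF_t^\circ=r_tZ(b_t)$.

By (5.4), $b^pZ(b)$ is bounded, nonincreasing and left-continuous. It is positive for small $b$ and zero for $b>H$. Hence $0<b^*\le H$, and
$$Z(b)\ge(b^*/b)^p\ \text{ for }b\le b^*,\qquad Z(b)\le(b^*/b)^p\ \text{ for }b>b^*.\tag{B.1}$$
The expected joint utility of an honest block at base fee $b$ is
$$g(b)=s^*b+\mathbb E\sum_i(\theta_i-bY)_+.$$
This convex function has derivative $s^*(1-Z(b))$ almost everywhere, so it is minimized at $b^*$.

**Lemma 10.** *For every strategy of a miner of any share, and any random variables $V_t\le L$,*
$$\mathbb E\sum_{t\le T}I_t(V_t-F_t+r_t)\le\mathbb E\sum_{t\le T}I_t\big[(V_t-b^*Y_ts_t)_++r^*\big]+O(\mathcal E).\tag{B.2}$$
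*Under honest play,*
$$\mathbb E\sum_{t\le T}I_tr_t\ge p_xr^*T-O(\mathcal E).\tag{B.3}$$

*Proof.* Choose $b_0\in(0,b^*)$ so small that $Z(b_0)\ge3$ and $s^*bZ(b)\le r^*$ for all $b\le b_0$. This is possible because $Z(b)=\Theta(b^{-p})$ near zero. Let $A=\max\{2,L/(s^*b_0)\}$ and $\hat z_t=\min\{z_t,A\}$. Consider the potential
$$G_t=Nr^*(\lambda_t-1-\ln\lambda_t)\ge0.$$
Using (5.1), monotonicity of the logarithm, and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$G_{t+1}-G_t=F_t-r_t-r^*N\ln\big(1+\phi(z_t-1)\big)\le\Lambda_t+r^*A^2\phi,\tag{B.4}$$
where $\Lambda_t=F_t-r_t-r^*(\hat z_t-1)$. Summing gives, on every path,
$$\sum_{t\le T}\Lambda_t\ge-G_1-O(\phi T).\tag{B.5}$$

We claim that every honest slot satisfies
$$\mathbb E_t\Lambda_t\le-p\,r^*(1-\lambda_t)_+^2.\tag{B.6}$$
If $b_t\ge b_0$, then $z_t\le L/r_t\le A$, so $\mathbb E_t\Lambda_t=r^*(\lambda_t-1)(Z(b_t)-1)$. The claim follows from (B.1) and $\lambda^{-p}-1\ge p(1-\lambda)$. If $b_t<b_0$, then $\hat z_t$ is at least the value that $z_t$ would take at base fee $b_0$. Hence $\mathbb E_t\hat z_t\ge3$. Also $\mathbb E_tF_t\le r^*$, so $\mathbb E_t\Lambda_t\le-r^*$. This proves (B.6).

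In a slot of $X$, since $r^*A\ge L\ge V_t$,
$$V_t-F_t+r_t+\Lambda_t=V_t-r^*\hat z_t+r^*\le(V_t-b^*Y_ts_t)_++r^*.$$
Sum this over her slots. By (B.5),
$$-\sum_t I_t\Lambda_t\le\sum_t(1-I_t)\Lambda_t+G_1+O(\phi T).$$
The summands on the right are bounded above and have nonpositive expectation by (B.6). This proves (B.2), even if fake payments are unbounded.

Under honest play, (B.5) and (B.6) give $\sum_t\mathbb E(1-\lambda_t)_+^2=O(G_1+\phi T)$. Since $y\le N^{-1/3}+N^{1/3}y^2$, it follows that $\sum_t\mathbb E(1-\lambda_t)_+=O(\mathcal E)$. The honest base fees are independent of the schedule, and (B.3) follows. ∎

**Proof of Theorem 3.** Within a slot, the price and the reward do not depend on the bids. Truthful bidding is therefore dominant, and fake bids only cost money. Joint utility is maximized by confirming the users whose values reach the price. This proves UIC, MIC and CP.

*Part 1.* Under honest play, $s_t/s^*\le z_t$ and $s_t\le M$. The logarithmic inequality used in (B.4) gives
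$$s_t/s^*-1\le N\ln(b_{t+1}/b_t)+O(\phi).$$
Moreover, $r_{t+1}=(1-\phi)r_t+\phi F_t\le\max\{r_t,L\}$. Summing over $t$ yields $\sum_ts_t\le s^*T+O(\mathcal E)$.

The confirmed value in a slot is its joint utility plus $F_t-r_t$. By (5.2), the expected total is at least $Tg(b^*)-P_1$. The tangent to the concave function $y^p$ at $y=(1-p)^{-1/p}$ gives
$$y^p\le1+(1-\alpha(p))\,y\qquad(y\ge0).$$
Together with (5.3), this shows that $\mathbb E(v-bY)_+\ge(\alpha(p)v-b)_+$. So, for every $\xi$ that is feasible in the definition of $\mathrm{OPT}$,
$$g(b^*)\ge s^*b^*+\mathbb E\sum_i\xi_i\big(\alpha(p)\theta_i-b^*\big)\ge\alpha(p)\,\mathbb E\sum_i\xi_i\theta_i.$$
Thus $g(b^*)\ge\alpha(p)\,\mathrm{OPT}$.

*Part 2.* Let $f_t$ be the payments of $X$'s fake bids, with $f_t=0$ in other miners' slots. Real users bid truthfully, so $F_t\le F_t^\circ+f_t$. Define
$$\Gamma(P)=\int_0^P\min\Big\{1,\frac{(y-Nr^*)_+}{r^*\sqrt N}\Big\}\,dy.$$
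This function is nonnegative, nondecreasing and 1-Lipschitz. By (5.2),
$$\begin{aligned}\Gamma(P_{t+1})-\Gamma(P_t)-f_t&\le\Gamma(P_t+F_t^\circ-r_t)-\Gamma(P_t)\\&\le\Gamma'(P_t)(F_t^\circ-r_t)+O(N^{-1/2}).\end{aligned}\tag{B.7}$$
To justify the second inequality, first suppose that $r_t\ge4r^*$. Then both arguments are at least $2Nr^*$, where $\Gamma$ is affine. If instead $r_t<4r^*$, the Taylor remainder is at most $(L+4r^*)^2/(2r^*\sqrt N)$.

Split the excess reward as $(r_t-r^*)_+=y_t+y_t'$, where $y_t=\min\{(r_t-r^*)_+,\bar y\}$ and $\bar y=L/(1-p)$. If $r_t>r^*$, then (B.1) and the weighted AM–GM inequality give
$$\mathbb E_tF_t^\circ\le r_t^{1-p}(r^*)^p\le r_t-p(r_t-r^*).$$
Since also $F_t^\circ\le L$, in this case
$$r_t-\mathbb E_tF_t^\circ\ge\max\{p(r_t-r^*),\,r_t-L\}\ge py_t+y_t'.$$
We have $\Gamma'(P_t)=0$ for $r_t\le r^*$, and $\Gamma'(P_t)=1$ for $r_t\ge r^*(1+N^{-1/2})$. Between these levels, $py_t+y_t'=O(N^{-1/2})$. In all cases, therefore,
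$$\mathbb E_t\big[y_t'+\Gamma'(P_t)(F_t^\circ-r_t)\big]\le-py_t+O(N^{-1/2}),$$
and the bracketed quantity is bounded. Now use $I_tr_t\le I_tr^*+I_ty_t+y_t'$, sum (B.7), and recall that $p_x\le p$:
$$\mathbb E\sum_t(I_tr_t-f_t)\le p_xr^*T+P_1+\mathbb E\sum_t(I_t-p_x)y_t+O(TN^{-1/2}).\tag{B.8}$$

The remaining sum measures the benefit of knowing the schedule. Since $r_{t+1}\ge(1-\phi)r_t$, the sequence $y_t\in[0,\bar y]$ decreases by at most $\phi(r^*+\bar y)$ per slot. Its total variation is therefore $O(1+\phi T)$.

Divide time into windows of length $l=\lceil N^{2/3}\rceil$. Replacing each $y_t$ by its value at the start of its window changes the sum by $O(l(1+\phi T))$. After this replacement, each window contributes at most $\bar y\,|\sum(I_t-p_x)|$, whose expectation is at most $\bar y\sqrt l$. The sum in (B.8) thus has expectation at most $O(N^{2/3}+TN^{-1/3})$. Comparing (B.8) with (B.3) proves part 2.

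*Part 3.* Let $V_t$ be the true value of the confirmed real users. The left side of (B.2) is then the expected joint utility. Since
$$(V_t-b^*Y_ts_t)_+\le\sum_i(\theta_{t,i}-b^*Y_t)_+,$$
it is at most $p_xTg(b^*)+O(\mathcal E)$. Honest play yields $p_x\sum_t\mathbb E\,g(b_t)\ge p_xTg(b^*)$.

*Part 4.* Let $V_t$ be the total amount that real users pay, on and off the chain. In her slots, $X$'s revenue plus side payments is $V_t-F_t+r_t$, and $V_t\le\min\{L,b^*Y_ts_t\}$. By (B.2), her expected total is at most $p_xr^*T+O(\mathcal E)$. Comparing with (B.3) completes the proof. ∎

**Proof of Theorem 4.** Epoch $k$ starts with a pool of $s^*2^{-k}$. By (5.2), total rewards never exceed total payments by more than $s^*$, so the budget constraint holds. The one-block conditions hold in every slot.

Play in one epoch does not affect the rules of any other. Information from outside an epoch is independent of its mempools and coins, so Theorem 3 applies to every epoch and to every prefix of one. For epoch $k$, the error is
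$$O\big(k2^{4k/3}+2^{5k/3}\big)=O\big(2^{5k/3}\big).$$
Summing over the epochs that begin by time $T$ gives $O(T^{5/6})=o(T)$. Parts 1–3 of Theorem 3 now show that the mechanism meets the target, has welfare ratio at least $\alpha(p)$, and satisfies MIC$_p$ and CP$_p$. Theorem 2 gives the matching upper bound. ∎
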